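# Coupled Autoregressive Models for Variance Matrices: Explosion, Infinite Moments and Slow Mixing in Higher-Order Inverse Wishart Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fox and West (2011) raise the order of an inverse Wishart autoregression by letting its innovation variance follow a second such autoregression. We ask what marginal distribution this produces, for any number $p\ge2$ of coupled layers and any dimension $q$. The natural positive definiteness conditions guarantee stationarity only when $(p,q)=(2,1)$; in every other case they admit exponential explosion. When a stationary law exists, it has no finite moment of any positive order. More precisely,
$$P(\|\Sigma_t\|>u)=\exp\{-(\theta_p+o(1))(\log u)^{2^{1-p}}\},$$
so each added layer halves the exponent. We identify $\theta_p$ and find the sharp, stretched exponential rate of mixing. We also give a modified coupling that has exact inverse Wishart margins at every order.

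*AMS subject classifications:* Primary 62M10; secondary 60H25, 60F10.

*Keywords:* Inverse Wishart process, large deviations, Lyapunov exponent, multivariate stochastic volatility, stochastic recurrence equation.

## 1. Introduction

A stochastic volatility model serves as a prior for a whole sequence of variance matrices. Before using one, we would like to know (i) whether it has a stationary distribution, (ii) how heavy the tails of that distribution are, and (iii) how long the process remembers its past.

The first-order inverse Wishart autoregression, or IW-AR(1), of Fox and West (2011) answers the first two questions by design. It has the form $\Sigma_t=\Psi_t+\Upsilon_t\Sigma_{t-1}\Upsilon_t'$, with independent innovations $(\Upsilon_t,\Psi_t)$ chosen to keep $\Sigma_t$ inverse Wishart. In their Section 7.2, Fox and West obtain a second-order model by making $\Psi_t$ an IW-AR(1) process. Each pair $(\Upsilon_t,\Psi_t)$ keeps its distribution, and only the serial dependence changes. They assert that the model is stationary when the two component models are, and they do not examine its margin.

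We determine what this serial dependence does, for their model and for its iterates. The stationarity assertion is true for scalars and false in every dimension $q\ge2$. When stationarity holds, the power tail of the inverse Wishart is replaced by a tail heavier than every power, whatever the parameter values. The process also fails to be geometrically mixing.

Section 2 defines the models and Section 3 states the main results. Section 4 gives a coupling that retains inverse Wishart margins. Section 5 compares the results with earlier work, Section 6 concludes, and the longer proofs are in the appendices.

We write $\|\cdot\|$ for the operator norm, $\lambda_{\min}$ for the least eigenvalue and $\preceq$ for the positive semidefinite order. The law $IW_q(\delta,C)$ has density proportional to $|X|^{-(\delta+2q)/2}\exp\{-\mathrm{tr}(CX^{-1})/2\}$ and mean $C/(\delta-2)$. Under this law, for $s>0$, $E\|X\|^s$ is finite exactly when $s<\delta/2$.

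## 2. Coupled Inverse Wishart Autoregressive Processes

### 2.1. Construction

Fix $n>0$, a positive definite $q\times q$ matrix $S=S_p$, and $q\times q$ matrices $F_1,\dots,F_p$. Call these parameters *admissible* if
$$S_{k-1}=S_k-F_kS_kF_k',\qquad k=p,\dots,1,$$
are all positive definite. We assume admissibility throughout. Put $\delta_k=n+2+(p-k)q$.

The noise consists of matrices $X^0_t\sim IW_q(\delta_0,nS_0)$ and $q\times q$ standard Gaussian matrices $G^k_t$, all independent. The superscript $k$ labels a *layer*. For $k=1,\dots,p$, define
$$X^k_t=X^{k-1}_t+A^k_tX^k_{t-1}(A^k_t)',\qquad A^k_t=F_k+(X^{k-1}_t)^{1/2}G^k_t(nS_k)^{-1/2}.\tag{2.1}$$
The volatility matrix is $\Sigma_t=X^p_t$, and the observations are $x_t\mid\Sigma_t\sim N(0,\Sigma_t)$. The *state* $(X^0_t,\dots,X^p_t)$ is a Markov chain on tuples of positive definite matrices with $X^0_t\preceq\dots\preceq X^p_t$.

The case $p=1$ is the IW-AR(1). In particular, layer 1 always has the stationary law $IW_q(\delta_1,nS_1)$. The case $p=2$ is the coupled model of Fox and West, scaled as in their formula for its conditional mean. In their notation,
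$$(X^0_t,X^1_t,A^1_t,A^2_t)=(\Xi_t,\Psi_t,\Phi_t,\Upsilon_t),\qquad (F_1,F_2,S_0,S_1)=(H,F,W,V),$$
and admissibility is their proposed condition for stationarity. Larger $p$ repeats their coupling step.

For invertible $M$, the matrices $MX^k_tM'$ follow the same model with parameters $MS_kM'$ and $MF_kM^{-1}$. We may therefore normalize any one of the $S_k$.

### 2.2. Contraction Rates

Let $\Pi^k_{s,t}=A^k_t\cdots A^k_{s+1}$. When the layers below $k$ are stationary, define
$$\gamma_k=-\lim_{t\to\infty}t^{-1}E\log\|\Pi^k_{0,t}\|^2=-\inf_{t\ge1}t^{-1}E\log\|\Pi^k_{0,t}\|^2 .$$
The multipliers of layer 1 are independent. For them we also define
$$\Lambda(s)=\lim_{t\to\infty}t^{-1}\log E\|\Pi^1_{0,t}\|^{2s},\qquad \nu=\delta_1/2,\qquad J=-\int_0^\nu\Lambda(s)\,ds.$$
Lemma B.1 shows that $\Lambda$ vanishes at $0$ and $\nu$, and that $0<J<\infty$.

### 2.3. Special Case of $q=1$

An informal look at the scalar model with $p=2$ explains the results. Here
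$$\sigma_t=\psi_t+\upsilon_t^2\sigma_{t-1},\qquad \upsilon_t=f+g_t\sqrt{\psi_t/(nS)},$$
with $g_t$ standard normal. While $\psi_t$ is large, each step adds about $\log\psi_t$ to $\log\sigma_t$.

With probability about $e^{-L}$, the process $\log\psi_t$ makes an excursion whose height and duration are both of order $L$. Then $\log\sigma_t$ gains the area under that excursion, which is of order $L^2$. It descends again at the linear rate $\gamma_2$, enclosing an area of order $L^4$. A third layer would gain this area in turn.

## 3. Theoretical Properties

### 3.1. Stationarity

**Theorem 3.1.** *We always have $\gamma_1>0$. If $\gamma_1,\dots,\gamma_{k-1}>0$, then $\gamma_k$ is well defined and finite. The chain (2.1) has a stationary law if and only if $\gamma_1,\dots,\gamma_p>0$, and this law is then unique. If the first nonpositive $\gamma_k$ is negative, then $\|\Sigma_t\|$ almost surely grows at least exponentially, from every initial state.*

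*Proof.* See Appendix A. ∎

We call the model *stable* when it has a stationary law, and *explosive* in the last case of the theorem. Stable models exist for every $p$ and $q$.

**Theorem 3.2.** *(a) The model is stable if $p=2$ and $F_2=fI$. (b) For any $p$, $q$ and admissible $S,F_1,\dots,F_p$, the model is stable for all sufficiently large $n$.*

*Proof.* See Appendix A. ∎

Admissibility alone, however, is enough in only two cases.

**Theorem 3.3.** *Fix $n>0$. If $p=1$ or $(p,q)=(2,1)$, every admissible model is stable. For every other pair $(p,q)$, there is an admissible explosive model with $S,F_1,\dots,F_p$ all diagonal.*

*Proof.* See Appendix C. ∎

For $p=2$ and $q\ge2$, the example has $F=\mathrm{diag}(f,0,\dots,0)$ and $H=hI$, with $f$ near 1 and then $h$ sufficiently near 1. It combines persistent innovations with unequal persistence across the series.

### 3.2. Marginal Distribution

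**Theorem 3.4.** *Let $p\ge2$, let the model be stable, and put*
$$\theta_p=2\sqrt J\ \prod_{k=2}^{p-1}(2\gamma_k)^{2^{-k}}.$$
*Under the stationary law,*
$$\lim_{u\to\infty}\frac{\log P(\|\Sigma_t\|>u)}{(\log u)^{2^{1-p}}}=-\theta_p .$$
*For every vector $a\ne0$, the same limit holds with $a'\Sigma_ta$ or $(a'x_t)^2$ in place of $\|\Sigma_t\|$. None of these variables has a finite moment of any positive order.*

*Proof.* See Appendix B. ∎

Thus $S$, the mean of the first-order process, is not the mean of the coupled process. The effect is present even when every $F_k$ is zero.

For the model of Fox and West, $\theta_2=2\sqrt J$ is determined by the $\Psi_t$ process alone. It is explicit when $H=hI$. After normalizing $nS_1=I$, the law of $|A^1_tv|$ is the same for all unit vectors $v$. Hence
$$\Lambda(s)=\log E\big|he_1+\sqrt{1-h^2}\,g/\chi_{\delta_0}\big|^{2s},$$
where $g\sim N(0,I_q)$ is independent of the chi variable $\chi_{\delta_0}$. For $h=0$ this gives
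$$J=\int_0^{\nu}\log\frac{\Gamma(q/2)\,\Gamma(q/2+\nu)}{\Gamma(q/2+s)\,\Gamma(q/2+\nu-s)}\,ds,\qquad \nu=\frac{n+q+2}{2}.$$
With $n=6$ and $q=10$, the values in their EEG example, we get $\theta_2\approx7.55$.

### 3.3. Subexponential Forgetting

Let $\alpha(t)$ and $\beta(t)$ be the strong mixing and absolute regularity coefficients of the stationary sequence $(\Sigma_t)$.

**Theorem 3.5.** *Under the conditions of Theorem 3.4,*
$$\log\alpha(t)\sim\log\beta(t)\sim-\theta_p\,(\gamma_pt)^{2^{1-p}}\qquad(t\to\infty).$$

*Proof.* See Appendix B. ∎

The second-order model therefore mixes at the rate $\exp\{-(2+o(1))\sqrt{J\gamma_2t}\}$.

## 4. A Coupling with Inverse Wishart Margins

The inverse Wishart margin is lost because $\Psi_t$ is generated from $\Psi_{t-1}$, on which $\Sigma_{t-1}$ also depends. The innovation of the *time-reversed* process is, by contrast, independent of the variance matrix just produced. This suggests passing the reversed innovation forward instead.

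Put $\tilde S_{k-1}=S_k-S_kF_k'S_k^{-1}F_kS_k$, which is positive definite by admissibility, and $T_k=S_{k-1}^{1/2}\tilde S_{k-1}^{-1/2}$. The new chain has state $(M^1_t,\dots,M^p_t)$. Keep the formula for $A^k_t$ in (2.1), and set
$$\begin{aligned}X^k_t&=X^{k-1}_t+A^k_tM^k_{t-1}(A^k_t)', &&k=1,\dots,p,\\ M^{k-1}_t&=T_k\big\{(M^k_{t-1})^{-1}+(A^k_t)'(X^{k-1}_t)^{-1}A^k_t\big\}^{-1}T_k', &&k=2,\dots,p,\end{aligned}$$
with $\Sigma_t=M^p_t=X^p_t$.

**Theorem 4.1.** *For all admissible parameters, $\bigotimes_{k=1}^pIW_q(\delta_k,nS_k)$ is stationary for this chain. Under it, $\Sigma_t\sim IW_q(n+2,nS)$, and $(\Sigma_{t-1},\Sigma_t)$ has the same law as in the IW-AR(1) with parameters $(n,F_p,S)$.*

*Proof.* Suppose $M\sim IW_q(\delta_k,nS_k)$ and $X\sim IW_q(\delta_k+q,nS_{k-1})$ are independent, and let $A$ be generated from $X$ as in layer $k$. The partition properties of the inverse Wishart (Fox and West, Sections 2.2 and 3.3) give
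$$\begin{pmatrix}M&MA'\\AM&X+AMA'\end{pmatrix}\sim IW_{2q}\left(\delta_k,\ n\begin{pmatrix}S_k&S_kF_k'\\F_kS_k&S_k\end{pmatrix}\right).$$
They also show that the lower diagonal block is $IW_q(\delta_k,nS_k)$ and is independent of its Schur complement. That complement equals $(M^{-1}+A'X^{-1}A)^{-1}$ and is $IW_q(\delta_{k-1},n\tilde S_{k-1})$.

Start from the product law and apply this for $k=1,\dots,p$ in turn. After stage $k$, the matrices
$$M^1_t,\dots,M^{k-1}_t,\ X^k_t,\ M^{k+1}_{t-1},\dots,M^p_{t-1}$$
again have the product law. Stage $p$ gives all the assertions. ∎

For $p=2$, the Schur complement is the conditional variance of the latent vector $z_t$ in the sampler of Fox and West, so that sampler already computes it.

## 5. Related Models

**Recursions with power tails.** Kesten (1973) and Goldie (1991) obtain power tails for affine recursions with independent coefficients. Roitershtein (2007) and Collamore (2009) obtain them for Markov-dependent coefficients under further conditions. For positive definite matrices, see Gautié, Bouchaud and Le Doussal (2021) and the spectral tail theorem of Kołodziejek and Szpojankowski (2026), both with independent coefficients. Theorem 3.4 shows that (2.1) lies outside this regime.

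**Recursions with slowly varying tails.** Such tails are known when the logarithms of the coefficients are subexponential (Dyszewski, 2016). They also arise when unstable regimes have subexponential durations (arXiv:2612.26676). In both settings a subexponential input is assumed. For our $p=2$ model, the logarithms of the coefficients have exponential tails, and so do the excursion lengths of layer 1.

**Areas under excursions.** For scalar random walks with light tails, the square root exponent for the excursion area is due to work including Duffy and Meyn (2010), Perfilev and Wachtel (2018) and Bazhba et al. (2025). The time-dependent tilt that we use, and the scalar form of the constant $2\sqrt J$, appear in Perfilev and Wachtel. The triangular area that follows one large jump appears in Borovkov, Boxma and Palmowski (2003) and in Denisov, Perfilev and Wachtel (2021).

Those results concern a single scalar walk with independent increments. Theorem 3.4 requires sharp constants for noncommuting products, through arbitrarily many layers, each driven by the dependent output of the one below. We know of no earlier result of this kind.

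**Reversed innovations.** The independence behind Theorem 4.1 is an analogue of the output theorem of Burke (1956). The reversed innovations themselves were introduced by Fox and West, who use them to study reversibility and for backward sampling.

## 6. Final Comments

The margin of the IW-AR(1) relies on independence between the innovation and the previous state. Keeping the law of each innovation does not suffice to keep that margin, any of its positive moments, or stationarity. These conclusions concern only the coupled construction; the direct extension in Section 7.1 of Fox and West is unaffected.

Theorems 3.4 and 3.5 are sharp on the logarithmic scale, and we have not determined lower-order factors. The rates $\gamma_k$ generally have no closed form. Model fitting for the process of Section 4 remains to be developed.

## Appendix A. Proofs of the Stationarity Results

Positive constants $C,c$ may change from line to line. Let $\mathcal F_t$ denote the history up to time $t$. A quantity is *negligible* in $r$ if it is $O(r^{-K})$ for every $K$. Put
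$$Z^k_t=\log\|X^k_t\|,\qquad Y^k_t=\log(1+\|X^k_t\|),\qquad \eta_t=C+\log\Big(1+\sum_k\|G^k_t\|^2\Big).$$
Both $Z^k_t$ and $Y^k_t$ increase with $k$. If the constant in $\eta_t$ is large enough, (2.1) gives
$$Y^k_t\le Y^k_{t-1}+Y^{k-1}_t+\eta_t.\tag{A.1}$$

### A.1. Three Lemmas

**Lemma A.1.** *Fix a matrix $M$, a vector $v$ and $X\succ0$, and let $A=F_k+X^{1/2}G(nS_k)^{-1/2}$ with $G$ standard Gaussian. Then $|MAv|^2$ stochastically dominates $\|MX^{1/2}\|^2|v|^2\chi_1^2/\|nS_k\|$.*

*Proof.* Let $w$ be a top left singular vector of $MX^{1/2}$. Then $w'MAv$ is normal with variance $\|MX^{1/2}\|^2\,v'(nS_k)^{-1}v$. Shifting a centred normal variable stochastically increases its absolute value. ∎

We record the consequences that we need. Take $M=I$, and let $v$ be a top eigenvector of $X^k_{t-1}$ with $|v|^2=\|X^k_{t-1}\|$. Integrating over $G^k_t$ alone gives
$$E_{G^k_t}Z^k_t\ge Z^k_{t-1}+Z^{k-1}_t-C.\tag{A.2}$$
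Since $Z^{k-1}_t\ge Z^0_t$, it follows that
$$E[Z^k_t\mid\mathcal F_{t-1}]\ge Z^k_{t-1}-C.\tag{A.3}$$
Next take $M=\Pi^k_{t+1,u}$, which does not involve $G^k_{t+1}$. For $\mathcal F_t$-measurable $v$,
$$E_{G^k_{t+1}}\log\frac{|\Pi^k_{t,u}v|^2}{|v|^2}\ge\log\|\Pi^k_{t+1,u}\|^2+\log\frac{\lambda_{\min}(X^{k-1}_{t+1})}{\|nS_k\|}+E\log\chi_1^2.\tag{A.4}$$
Finally, from any initial state, $\|\Pi^k_{t,t+b}\|^2$ stochastically dominates a product of $b$ independent copies of $\lambda_{\min}(X^0_0)\chi_1^2/\|nS_k\|$. For fixed $b$, therefore, $\|\Pi^k_{t,t+b}\|$ has a uniformly bounded negative moment of some order.

**Lemma A.2.** *Let $(\omega_t)$ be stationary with negligible strong mixing coefficients. Let $\zeta_t$ and $w_t$ be fixed functions of $\omega_t$, with all moments finite and $E\zeta_0<0$. Then*
$$W_t=\sup_{s\le t}\Big(w_s+\sum_{s<u\le t}\zeta_u\Big)$$
*has all moments finite, and $(\omega_t,W_t)$ has negligible strong mixing coefficients.*

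*Proof.* Under these hypotheses, Yokoyama (1980) gives $E|\sum_{u=1}^r(\zeta_u-E\zeta_0)|^K=O(r^{K/2})$ for every $K>2$. So the term at lag $r=t-s$ exceeds $rE\zeta_0/2$ with negligible probability. The event $w_t<rE\zeta_0/2$ also has negligible probability.

Hence, outside an event negligible in $r$, the supremum is attained at a lag of at most $r$. This makes $P(|W_t|>r^2)$ negligible. It also shows that, outside a negligible event, all $W_t$ with $t\ge2r$ agree with functions of $(\omega_u)_{u\ge r}$. The mixing assertion follows. ∎

**Lemma A.3.** *Suppose $\gamma_1,\dots,\gamma_k>0$. Then layers $0,\dots,k$ have a stationary version that is a function of the past and present noise, and in which $Y^k_t$ has all moments. Call its one-time law $\pi_k$. There is an integer $D_k$ such that the following hold as the integer $\ell\to\infty$.*

*(i) Uniformly over initial states with $Y^k_0\le\ell$ and over $t\ge\ell^{D_k}$, the law of these layers at time $t$ is within negligible total variation distance of $\pi_k$.*

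*Fix an integer $D\ge D_k$ and $0<\varepsilon<\gamma_k$, and put $m=\ell^D$. Uniformly over initial states with $Y^{k-1}_0\le\ell$:*

*(ii) outside an event of negligible probability, $Y^k_m\le\max\{\ell,\,Y^k_0-(\gamma_k-\varepsilon)m\}$;*

*(iii) for large $\ell$, $EZ^k_m\ge Z^k_0-(\gamma_k+\varepsilon)m$.*

*Proof.* For $k=0$, the moment assertion and (i) hold with $D_0=1$. Assume them for $k-1$. They imply that the stationary lower layers have negligible mixing coefficients. This remains true after adjoining the independent sequence $(G^k_t)$.

*The stationary version.* Choose $b$ with $E\log\|\Pi^k_{0,b}\|^2<-(\gamma_k-\varepsilon/2)b$. Apply Lemma A.2 to blocks of length $b$, with
$$\zeta_j=\log\|\Pi^k_{(j-1)b,jb}\|^2+(\gamma_k-\varepsilon/2)b,\qquad w_j=\sum_{(j-1)b<t\le jb}\big(Y^{k-1}_t+\log^+\|A^k_t\|^2+\gamma_k\big).$$
It shows that the nonnegative stationary variables
$$R_t=\sup_{s\le t}\big\{Y^{k-1}_s+\log\|\Pi^k_{s,t}\|^2+(\gamma_k-\varepsilon/2)(t-s)\big\}$$
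have all moments. Thus
$$X^k_t=\sum_{s\le t}\Pi^k_{s,t}X^{k-1}_s(\Pi^k_{s,t})'\tag{A.5}$$
converges and solves (2.1), with $Y^k_t\le R_t+C$.

*Part (ii).* Put $r=\ell^{D_{k-1}}$ and $D_k=kD_{k-1}+2$. Couple the chain to a stationary copy, marked by bars, so that their lower layers agree at time $r$ outside a negligible event. Use the same noise afterwards. On the coupling event,
$$X^k_t-\bar X^k_t=\bar\Pi^k_{r,t}(X^k_r-\bar X^k_r)(\bar\Pi^k_{r,t})'.$$
Outside a negligible event, $Y^0_t,\eta_t\le\ell$ for $1\le t\le r$. Iterating (A.1) then gives $Y^k_r\le Y^k_0+\ell(3r)^k$, and $\ell(3r)^k=o(m)$. We may also assume $\bar R_t,\bar Y^k_t\le\ell/2$ at $t=r,m-1,m$. For large $\ell$ it follows that
$$\|X^k_t-\bar X^k_t\|\le\tfrac12\exp\{Y^k_0-(\gamma_k-\varepsilon)m\},\qquad t=m-1,m.\tag{A.6}$$
This proves (ii).

*Part (i).* If $Y^k_0\le\ell$, the bound in (A.6) is at most $e^{-\ell^2}$. Outside a negligible event, $\bar X^k_{m-1}$ and $X^{k-1}_m$ are both $\succeq e^{-\ell}I$. Put $T=(X^k_{m-1})^{1/2}(\bar X^k_{m-1})^{-1/2}$. The inequality $\|X^{1/2}-\bar X^{1/2}\|\le\|X-\bar X\|^{1/2}$ gives $\|T-I\|\le e^{(\ell-\ell^2)/2}$.

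Now $AX^k_{m-1}A'=(AT)\bar X^k_{m-1}(AT)'$. Replacing $A^k_m$ by $A^k_mT$ amounts to replacing $G^k_m$ by $G^k_m(I+E_1)+E_2$, where $\|E_1\|+\|E_2\|\le Ce^{\ell-\ell^2/2}$. The matrices $E_i$ do not involve $G^k_m$. By Pinsker's inequality, the two conditional Gaussian laws are at negligible distance. This proves (i) at time $m$, and distance to stationarity does not increase with time.

*Part (iii).* Fix a new block length $b$. For $t\ge r$, the coupling and the uniform negative moment bound give
$$E\log\|\Pi^k_{t+1,t+b}\|^2\ge E\log\|\bar\Pi^k_{0,b-1}\|^2-1\ge-(b-1)\gamma_k-1$$
when $\ell$ is large. By (A.4), $EZ^k_{t+b}\ge EZ^k_t-b\gamma_k-C$, with $C$ independent of $b$. Choose $b>2C/\varepsilon$. Apply (A.3) to the first $r$ steps and to the final incomplete block. ∎

### A.2. Proof of Theorem 3.1

If $\gamma_1,\dots,\gamma_{k-1}>0$, Lemma A.3 shows that $(A^k_t)$ is stationary and ergodic with $E\log^+\|A^k_0\|<\infty$. Together with Lemma A.1, this makes $\gamma_k$ finite. If all the rates are positive, Lemma A.3 gives existence and uniqueness.

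Conversely, suppose that $\gamma_1,\dots,\gamma_{k-1}>0$ and that layers $0,\dots,k$ have a stationary law. In a two-sided stationary version,
$$\sum_{s\le0}\Pi^k_{s,0}X^0_s(\Pi^k_{s,0})'\preceq X^k_0 .$$
So the backward products of $\hat A_t=(X^0_t)^{-1/2}A^k_t(X^0_{t-1})^{1/2}$ tend to zero almost surely.

Bougerol and Picard (1992, Lemma 3.4) prove that a stationary ergodic matrix sequence with this property, and with $E\log^+\|\hat A_0\|<\infty$, has a strictly negative top Lyapunov exponent. The sequences $\hat A_t$ and $A^k_t$ have the same exponent, so $\gamma_k>0$. Induction gives necessity. It also gives $\gamma_1>0$, since layer 1 is always stationary.

Finally, $\|\Sigma_t\|\ge\lambda_{\min}(X^k_r)\|\Pi^k_{r,t}\|^2$. By Lemma A.3(i), the lower layers can be coupled to stationary ones from time $r$ onwards, with probability tending to 1 as $r\to\infty$. If $\gamma_k<0$, the subadditive ergodic theorem gives exponential growth. ∎

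### A.3. Proof of Theorem 3.2

(a) Normalize $nS_2=I$. Conditionally on layer 1, $E|A^2_tv|^2=(f^2+\mathrm{tr}X^1_t)|v|^2$. Two applications of Jensen's inequality give
$$-\gamma_2\le E\log(f^2+\mathrm{tr}X^1_0)\le\log\Big\{f^2+\frac{(1-f^2)q}{n+q}\Big\}<0.$$

(b) Let $\sigma^k_t=\|S_k^{-1/2}X^k_tS_k^{-1/2}\|$. By admissibility, some $\rho\in(0,1)$ bounds every $\|S_k^{-1/2}F_kS_k^{1/2}\|$. Since $E\sigma^0_t\le q$, we can arrange $\sigma^0_t\le e^{w^0_t}$, where $w^0_t=\log(q/U_t)$. Here the $U_t$ are independent uniform variables, independent of the Gaussian noise.

Suppose that for all large $n$ the layers below $k$ are stable and $\sigma^{k-1}_t\le e^{w^{k-1}_t}$. Suppose also that $w^{k-1}$ is a stationary sequence built from $U,G^1,\dots,G^{k-1}$ without reference to $n$, with all moments and negligible mixing coefficients. Choose $n_k$ so large that
$$\zeta_t=2\log\big(\rho+n_k^{-1/2}e^{w^{k-1}_t/2}\|G^k_t\|\big)-\log\rho$$
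has negative mean.

Since $S_{k-1}\preceq S_k$, for large $n\ge n_k$ we have $\|S_k^{-1/2}A^k_tS_k^{1/2}\|^2\le\rho e^{\zeta_t}$. Hence $\gamma_k>0$. Moreover, (A.5) gives $\sigma^k_t\le e^{W_t}/(1-\rho)$, with $W_t$ formed from $\zeta$ and $w^{k-1}$ as in Lemma A.2. That lemma continues the induction with $w^k_t=W_t-\log(1-\rho)$. ∎

## Appendix B. Proofs of the Tail and Mixing Results

Throughout this appendix, $p\ge2$ and the chain is stable and stationary.

### B.1. The Function $\Lambda$

**Lemma B.1.** *The limit defining $\Lambda$ is uniform on $[0,\nu]$. Moreover, $\Lambda(0)=\Lambda(\nu)=0$ and $\Lambda<0$ on $(0,\nu)$.*

*Proof.* The functions $\Lambda_t(s)=t^{-1}\log E\|\Pi^1_{0,t}\|^{2s}$ are convex and finite on $[0,\nu+q/2)$. They satisfy $-\gamma_1s\le\Lambda_t(s)\le\Lambda_1(s)$, so they are uniformly Lipschitz on $[0,\nu]$. By subadditivity they converge to their infimum, and the convergence is therefore uniform.

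For $0<s<\nu$ we have $E\|X^1_0\|^s<\infty$. The terms of (A.5) tend to zero and are dominated by $X^1_0$. By independence and dominated convergence,
$$E\|\Pi^1_{-t,0}\|^{2s}\;E\lambda_{\min}(X^0_0)^s\to0,$$
so $\Lambda(s)<0$. If $\Lambda(\nu)$ were negative, (A.5) would give $E\|X^1_0\|^\nu<\infty$, which is false. Continuity now gives $\Lambda(\nu)=0$. ∎

### B.2. Upper Bounds

For large $L$, define
$$B_2=\frac{L^2}{4J},\qquad B_{k+1}=\frac{B_k^2}{2\gamma_k}.$$
Then $L=\theta_pB_p^{2^{1-p}}$. We write $B_k(L)$ when the argument matters.

Put $D=D_p+1$ and $\kappa=1/\{4D(p+2)\}$. Let $\ell=\lfloor c_0L^\kappa\rfloor$ and $m=\ell^D$, so that $m^{p+2}=O(L^{1/4})$. The constant $c_0>0$ is arbitrary. This lets us replace $L$ by a fixed multiple of $L$ without changing $\ell$ or $m$.

*Block* $j$ is the time interval $(jm,(j+1)m]$. For a window of consecutive blocks, define
$$\mathcal N_k=\#\{j:Y^k_{jm}>\ell\},\qquad \mathcal A_k=\sum_t(Y^k_t-\ell_k)^+,$$
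where $\ell_1=\ell$ and $\ell_k=L^{3/2}$ for $k\ge2$.

**Proposition B.2.** *Fix $K,\varepsilon>0$ and a window of at most $L^K$ blocks. Outside an event of probability $O(e^{-L})$,*
$$\mathcal N_1\le CL,\qquad \mathcal A_1\le(1+\varepsilon)B_2,$$
*and, for $2\le k\le p$,*
$$Y^k_0\le(1+\varepsilon)B_k,\qquad m\mathcal N_k\le(1+\varepsilon)B_k/\gamma_k,\qquad \mathcal A_k\le(1+\varepsilon)B_{k+1}.$$

*Proof.* It suffices to obtain factors $1+O(\varepsilon)$. We discard finitely many events of probability $O(e^{-L})$ as we go. By stationarity, the window may be taken to start at time 0.

*Step 1: domination of layer 1.* Fix $b$ and $M$. Write $X^1_{ib}=P_iX^1_{(i-1)b}P_i'+Q_i$, where $P_i=\Pi^1_{(i-1)b,ib}$. The pairs $(P_i,Q_i)$ are independent and identically distributed, and $\|P_i\|^2$ and $\|Q_i\|$ have finite moments of order $\nu$. Put
$$\xi_i=\log\{\|P_i\|^2+e^{-M}(1+\|Q_i\|)\},\qquad \psi(s)=\log Ee^{s\xi_1},\qquad J'=-\int_0^\nu\psi .$$
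By Lemma B.1, we can choose $b$ and then $M$ so that $J'\ge(1-\varepsilon)bJ$. In particular, $\psi(s)<0$ for some $s>0$.

The variables $y_i=(Y^1_{ib}-M)^+$ satisfy $y_i\le(y_{i-1}+\xi_i)^+$. Iterating into the past gives
$$y_i\le W_i:=\sup_{j\le i}\sum_{j<r\le i}\xi_r .$$
Except with probability $O(e^{-cL^2})$, all sums $\sum_{j<r\le0}\xi_r$ with $j\le-L^2$ are negative. In that case $(W_i)_{i\ge0}$ agrees with the reflected walk started from zero at time $-\lceil L^2\rceil$. The excursions of that walk are independent and identically distributed.

*Step 2: the cost of an excursion.* Let an excursion have $T$ positive terms with sum $\mathcal A$. On $\{T=\tau\}$ we have $\mathcal A=\sum_{i\le\tau}(\tau+1-i)\xi_i$. Since $\psi$ has bounded variation on $[0,\nu]$,
$$E[e^{\nu\mathcal A/\tau};T=\tau]\le\exp\sum_{i=1}^\tau\psi(\nu i/\tau)\le Ce^{-J'\tau/\nu}.$$
Define the cost $\mathcal C=\nu\mathcal A/T+J'T/\nu$, with $\mathcal C=0$ if $T=0$. Summing over $\tau$ shows that $Ee^{u\mathcal C}<\infty$ for every $u<1$. Also,
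$$T\le\nu\mathcal C/J',\qquad \mathcal A\le\mathcal C^2/(4J').$$

Call an excursion large if $\mathcal C>\log^2L$. Then
$$E\exp\{(1-\varepsilon)\mathcal C\,1_{\rm large}\}\le1+Ce^{-\varepsilon(\log^2L)/2}.$$
Only polynomially many excursions can start before the window ends. By Markov's inequality, we may assume that the large ones have total cost at most $L/(1-\varepsilon)$. Their total length is then $O(L)$, and their total area is at most $L^2/\{4J'(1-\varepsilon)^2\}$. The other excursions have height $O(\log^4L)$.

For $ib\le t<(i+1)b$, (A.1) gives $Y^1_t\le M+W_i+\Delta_i$, where $\Delta_i=\sum_{ib<u\le(i+1)b}(Y^0_u+\eta_u)$. The $\Delta_i$ are independent with a common finite exponential moment. By the same argument, those exceeding $\log^2L$ may be assumed to sum to $O(L)$. Since $\ell\gg\log^4L$, the bounds on $\mathcal N_1$ and $\mathcal A_1$ follow.

*Step 3: the total rise of layer $k$.* Let $k\ge2$, and assume the bounds on $\mathcal N_{k-1}$ and $\mathcal A_{k-1}$ for every $K$. We may take $K\ge2^p$. Put $N=\lceil L^K\rceil$ and work on the blocks $-N\le j<N$. We may assume that $Y^0_t\le CL$ and $\eta_t\le\ell$ throughout them.

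Put $w_j=(Y^k_{jm}-\ell)^+$ and $d=(\gamma_k-\varepsilon)m$. Call block $j$ *regular* if
$$Y^{k-1}_{jm}\le\ell\quad\text{and}\quad w_{j+1}\le(w_j-d)^+ .$$
By Lemma A.3(ii), given the past, the probability that the first condition holds and the second fails is at most $N^{-2}$. The probability of at least $L$ such failures is thus at most $(2N\cdot N^{-2})^{L}$. So we may assume that the number $N'$ of irregular blocks is at most $\mathcal N_{k-1}+L$. It follows that $mN'=O(Lm)$ if $k=2$, and $mN'=O(B_{k-1})$ if $k>2$. In both cases $mN'=o(B_k)$.

By (A.1), the total increase of $Y^k$ within irregular blocks is at most
$$\mathcal A_{k-1}+mN'(\ell_{k-1}+\ell)\le B:=(1+2\varepsilon)B_k.$$

*Step 4: the tail of layer $k$.* Put $x=(1+3\varepsilon)B_k$. If $Y^k_{-Nm}\le2x$, then $w_{j_0}=0$ for some $j_0\le0$, because $d(N-N')>2x+B$. From then on $w_j\le B$, and in particular $Y^k_0\le x$. By stationarity,
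$$P(Y^k_0>x)\le P(Y^k_0>2x)+O(e^{-L}).$$
Apply this at $x,2x,4x,\dots$. The corresponding values of $L$ grow geometrically, so summing gives $P(Y^k_0>x)=O(e^{-L})$. We may therefore assume that $j_0$ exists.

*Step 5: duration and area.* Fix $0\le y\le B$. After $j_0$, the total increase of $(w_j-y)^+$ is at most $B-y$. A regular block with $w_j>y$ either lowers $(w_j-y)^+$ by at least $d$ or takes it to zero. The second outcome occurs at most $N'$ times. Hence
$$\#\{\text{regular }j\ge j_0:w_j>y\}\le(B-y)/d+N'.\tag{B.1}$$
Taking $y=0$ gives $\mathcal N_k\le B/d+2N'$ on the blocks $j\ge0$, which is the required bound.

In a regular block, (A.1) gives $Y^k_t\le Y^k_{jm}+CLm^k$, so $(Y^k_t-\ell_k)^+\le w_j$. In an irregular block after $j_0$, $(Y^k_t-\ell_k)^+\le B$. Integrating (B.1) over $y$ now gives
$$\mathcal A_k\le\frac{mB^2}{2d}+2mN'B\le(1+O(\varepsilon))B_{k+1}.\qquad∎$$

### B.3. The Rate of Descent

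**Lemma B.3.** *Let $2\le k\le p$, and let $\mathcal E\in\mathcal F_s$ satisfy $P(\mathcal E)\ge e^{-2L}$. For any fixed $C_1$, uniformly over $0\le t\le C_1B_k$,*
$$E[Z^k_{s+t}\mid\mathcal E]\ge E[Z^k_s\mid\mathcal E]-\gamma_kt-o(B_k).$$

*Proof.* Take $s=0$. A block that starts with $Y^{k-1}\le\ell$ lowers the conditional mean of $Z^k$ by at most $(\gamma_k+\varepsilon)m$, by Lemma A.3(iii). Any other block, or an incomplete one, lowers it by at most $Cm$, by (A.3).

Apply Proposition B.2 with $3L$ in place of $L$. Its exceptional event has conditional probability $O(e^{-L})$ given $\mathcal E$. Thus $E[m\mathcal N_{k-1}\mid\mathcal E]=o(B_k)$. Since $\varepsilon$ is arbitrary, the lemma follows. ∎

### B.4. Proof of Theorem 3.4

Proposition B.2 gives the upper bound on the tail. For the lower bound, we force one excursion of layer 1 and follow its effect through the other layers.

*The forced excursion.* Fix a large $b$. Let $\xi_i$ now be independent copies of
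$$\log\|\Pi^1_{1,b}\|^2+\log\{\lambda_{\min}(X^0_1)\chi_1^2/\|nS_1\|\},$$
where the three random ingredients are independent. By Lemma A.1, we can couple them to the chain so that $\log|\Pi^1_{0,jb}e_1|^2\ge\xi_1+\dots+\xi_j$ for all $j$. The function $\psi(s)=\log Ee^{s\xi_1}$ is finite on a neighbourhood of $[0,\nu]$. By Lemma B.1, $\psi/b\to\Lambda$ uniformly on $[0,\nu]$ as $b\to\infty$.

Put
$$T=\lceil\nu L/(2Jb)\rceil,\qquad s_i=\nu(T+1-i)/T,\qquad U=\sum_{i\le T}s_i\xi_i,$$
and tilt the law of $(\xi_i)$ by $\exp\{U-\sum_i\psi(s_i)\}$. Under the tilted law, $U$ has variance $O(T)$ and mean
$$\sum_is_i\psi'(s_i)=\frac T\nu\Big\{\nu\psi(\nu)-\int_0^\nu\psi\Big\}+o(T).$$
Recall that $\Lambda(\nu)=0$. For $b$ large and then $L$ large, both this mean and $-\sum_i\psi(s_i)$ are within $\varepsilon L/4$ of $L/2$. Chebyshev's inequality and the change of measure give
$$P\{|U-L/2|\le\varepsilon L/2\}\ge\tfrac12e^{-(1+\varepsilon)L}.$$
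On this event, $b\sum_{j\le T}(\xi_1+\dots+\xi_j)=bTU/\nu\ge(1-\varepsilon)B_2$.

Filling in the times between multiples of $b$ loses at most $b\sum_{t\le Tb}\log^+\|A^1_t\|^2$. This loss exceeds $L^{3/2}$ with probability $O(e^{-cL^{3/2}})$. Therefore
$$\mathcal E=\Big\{\sum_{t=1}^{Tb}\log|\Pi^1_{0,t}e_1|^2\ge(1-2\varepsilon)B_2\Big\}$$
has probability at least $e^{-(1+2\varepsilon)L}$ for large $L$.

*Propagation.* The event $\mathcal E$ is independent of $\mathcal F_0$ and does not involve any $G^2_t$. Also, $Z^1_t\ge\log|\Pi^1_{0,t}e_1|^2+\log\lambda_{\min}(X^0_0)$. Summing (A.2) up to $t_2=Tb$ gives
$$E[Z^2_{t_2}\mid\mathcal E]\ge(1-3\varepsilon)B_2 .$$
Suppose $E[Z^k_{t_k}\mid\mathcal E]\ge(1-O(\varepsilon))B_k$, and put $t_{k+1}=t_k+\lfloor B_k/\gamma_k\rfloor$. By (A.2), Lemma B.3 and $Z^{k+1}\ge Z^k$,
$$E[Z^{k+1}_{t_{k+1}}\mid\mathcal E]\ge\sum_{1\le t\le B_k/\gamma_k}\big\{(1-O(\varepsilon))B_k-\gamma_kt\big\}\ge(1-O(\varepsilon))B_{k+1}.$$
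By induction, $E[Z^p_{t_p}\mid\mathcal E]\ge y+1$, where $y=(1-C\varepsilon)B_p$ and $C$ depends only on $p$. Stationarity and Hölder's inequality give, for every $r>1$,
$$P(\mathcal E)\le E(Z^p_0-y)^+\le\{E(Y^p_0)^r\}^{1/r}\,P(Z^p_0>y)^{1-1/r}.$$
Letting $L\to\infty$, then $r\to\infty$ and $\varepsilon\to0$, proves the lower bound.

*Projections.* We have $a'\Sigma_ta\le|a|^2\|\Sigma_t\|$. By Lemma A.1 with $M=a'$, the event $a'\Sigma_ta\ge c\|\Sigma_{t-1}\|$ has conditional probability at least $1/2$ given $\mathcal F_{t-1}$, for some $c>0$. So $a'\Sigma_ta$ has the same limit. Finally, $(a'x_t)^2$ is $a'\Sigma_ta$ times an independent $\chi_1^2$ variable. That factor exceeds 1 with positive probability, and exceeds $u^\varepsilon$ with probability $O(e^{-u^\varepsilon/2})$, so it does not change the limit. ∎

### B.5. Proof of Theorem 3.5

Since $\alpha(t)\le\beta(t)$, it suffices to bound $\alpha$ below and $\beta$ above.

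*Lower bound.* Choose $L$ with $B_p=(1+3\varepsilon)\gamma_pt$, and let $\mathcal E=\{Z^p_0>B_p\}$. By Theorem 3.4, $P(\mathcal E)=e^{-(1+o(1))L}$. Lemma B.3 gives $E[Z^p_t\mid\mathcal E]\ge2\varepsilon\gamma_pt$ for large $t$.

For $C$ large, Theorem 3.4 also gives $E[(Z^p_t)^2;Z^p_t>Ct]\le e^{-2L}$. Thus $(Z^p_t)^+$ has conditional second moment $O(t^2)$ given $\mathcal E$. By the Cauchy–Schwarz inequality,
$$P(Z^p_t>\varepsilon\gamma_pt\mid\mathcal E)\ge c>0.$$
The unconditional probability of the same event tends to zero. Hence $\alpha(t)\ge cP(\mathcal E)/2$ for large $t$.

*Upper bound.* The new state at time $t$ is a fixed function of $X^0_t$ and the matrices $A^k_t(X^k_{t-1})^{1/2}$. These have a positive joint density that is jointly continuous in its arguments and the old state. So on a compact set $\mathcal K$ of positive stationary probability, the transition kernel dominates $c\mu$ for some probability measure $\mu$.

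Run two independent stationary copies, each split as in Nummelin (1978): from $\mathcal K$, with probability $c$, the next state is drawn from $\mu$. The copies can be merged when they do this simultaneously. Thus $\beta(t)$ is at most the probability of no simultaneous regeneration by time $t$. By Lemma A.3(i), each block that both copies start with $Y^p\le\ell$ contains one with conditional probability at least some $c'>0$.

Choose $L$ with $(1+\varepsilon)^2B_p(L)=\gamma_pt$. For copy $i$, count $\mathcal N_p^{(i)}$ over the complete blocks in $(0,t]$, and define $u_i\ge0$ by
$$m\mathcal N^{(i)}_p=(1+\varepsilon)B_p(u_iL)/\gamma_p .$$
Proposition B.2 gives $P(u_i>u)=O(e^{-uL})$ for each fixed $u>0$. By independence and a finite partition of $[0,1]$, we get $P(u_1+u_2>1)\le e^{-(1-\varepsilon)L}$ for large $L$.

If $u_1+u_2\le1$, superadditivity of $B_p(\cdot)$ gives $m(\mathcal N^{(1)}_p+\mathcal N^{(2)}_p)\le t/(1+\varepsilon)$. There are then at least $L^{3/2}$ blocks that both copies start with $Y^p\le\ell$. Therefore
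$$\beta(t)\le e^{-(1-\varepsilon)L}+(1-c')^{L^{3/2}}.$$
Letting $\varepsilon\to0$ in the two bounds completes the proof. ∎

## Appendix C. Proof of Theorem 3.3

The two stable cases follow from Theorems 3.1 and 3.2(a). In the examples below, any $F_k$ not specified is zero.

### C.1. The Case $q=1$, $p\ge3$

Fix $F_1,F_2\in(-1,1)$ and $nS_2=1$. Take $F_3=f\in(0,1)$ and $nS_3=1/(1-f^2)$. Layers 1 and 2 form a second-order model with $n$ replaced by $n+p-2$ and $S$ rescaled. They are stable, and the law of $X=X^2_0$ does not depend on $f$.

Put $\varepsilon=(1-f^2)/f^2$. With $g$ standard normal,
$$-\gamma_3=E\varphi(\varepsilon X)-\log(1+\varepsilon),\qquad \varphi(u)=E\log(1+\sqrt u\,g)^2=E\log|1-ug^2| .$$
We have $\varphi(u)=-u+o(u)$ as $u\to0$, and $\varphi(u)\ge\log u+E\log g^2$ for all $u>0$. Hence $\varphi(u)\ge\log(1+u)-Cu/(1+u)$.

Let $\phi(\varepsilon)=E\log(1+\varepsilon X)$, which is finite by Lemma A.3. For $\varepsilon\le1$ we have $\phi'(\varepsilon)\ge\phi'(1)>0$, so
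$$-\gamma_3\ge\phi(\varepsilon)-C\varepsilon\phi'(\varepsilon)-\varepsilon\ge\phi(\varepsilon)-C'\varepsilon\phi'(\varepsilon).$$
Suppose $\gamma_3\ge0$ for all small $\varepsilon$. Integrating $\phi\le C'\varepsilon\phi'$ gives $\phi(\varepsilon)=O(\varepsilon^{1/C'})$, and hence $P(X>1/\varepsilon)=O(\varepsilon^{1/C'})$. This contradicts Theorem 3.4. So $\gamma_3<0$ for some values of $f$ arbitrarily close to 1.

### C.2. The Case $q\ge2$, $p\ge2$

Take $f,h\in(0,1)$, put $\varepsilon=1-f^2$, and let
$$F_1=hI,\qquad F_2=\mathrm{diag}(f,0,\dots,0),\qquad nS_2=\mathrm{diag}(1/\varepsilon,1,\dots,1).$$
Then $nS_1=I$, so $X^1_t\sim IW_q(\delta_1,I)$ for all $f$ and $h$. Put $b=\lceil\log^2\varepsilon\rceil$ and $v_t=\Pi^2_{0,t}e_1$. Applying (A.4) on successive intervals of length $b+1$ gives
$$-(b+1)\gamma_2\ge E\log|v_b|^2-\log(1/\varepsilon)-C,\tag{C.1}$$
with $C$ independent of $f$ and $h$.

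Let $u_t$ be the first coordinate of $v_t$, and let $r_t=|(nS_2)^{-1/2}v_t|$. Then $v_t=F_2v_{t-1}+r_{t-1}(X^1_t)^{1/2}g_t$, where the $g_t$ are independent $N(0,I)$ vectors, independent of layer 1. Let $a_t$ be the first coordinate of $(X^1_t)^{1/2}g_t$, and $\tau_t$ the sum of squares of the others. We obtain
$$u_t=fu_{t-1}+r_{t-1}a_t,\qquad r_t^2=\varepsilon u_t^2+\tau_tr_{t-1}^2,\qquad u_0=1,\quad r_0^2=\varepsilon .$$
In particular,
$$|v_b|^2\ge r_b^2\ge\varepsilon\,\tau_1\cdots\tau_b.\tag{C.2}$$
The law of $\log\tau_t$ does not depend on $f$ or $h$ and has a finite second moment. So the negative part of $b^{-1}\log|v_b|^2$ is bounded in $L^2$. This justifies Fatou's lemma in both limits below.

As $h\to1$ with $\varepsilon$ fixed, $(X^1_1,\dots,X^1_b)$ converges in law to $(X,\dots,X)$, where $X\sim IW_q(\delta_1,I)$. We study this frozen model as $\varepsilon\to0$. Let $\lambda(X)=E[\log\tau_1\mid X]$. Since $\lambda(cX)=\lambda(X)+\log c$, we have $P\{\lambda(X)=0\}=0$ and $P\{\lambda(X)>0\}>0$. Now condition on $X$.

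If $\lambda(X)>0$, then (C.2) and the law of large numbers give $b^{-1}\log|v_b|^2\ge\lambda(X)-o(1)$ in probability.

If $\lambda(X)<0$, choose $s\in(0,1)$ with $E[\tau_1^s\mid X]<1$. The recursion $R_t=1+\tau_tR_{t-1}$, $R_0=1$, then has bounded $s$th moments. So, with probability tending to 1, $R_{t-1}a_t^2\le b^{2/s}$ for all $t\le b$. As long as $|u_0|,\dots,|u_{t-1}|\le2$, we have $r_{t-1}^2\le4\varepsilon R_{t-1}$, and hence
$$|u_t-u_{t-1}|\le2\varepsilon+2\sqrt\varepsilon\,b^{1/s}=o(1/b).$$
By induction, $|v_b|\ge u_b\ge1/2$ with probability tending to 1.

Combining the two cases, the frozen model satisfies
$$\liminf_{\varepsilon\to0}\,b^{-1}E\log|v_b|^2\ge E\,\lambda(X)^+>0 .$$
Since $\log(1/\varepsilon)=o(b)$, the right side of (C.1) is positive in the frozen model for all small $\varepsilon$. For each such $\varepsilon$, it is also positive for all $h$ sufficiently near 1. Thus $\gamma_2<0$. ∎
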